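# Homographies from Nullspaces via Vanishing Rows and Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. (CVPR 2020) showed that the epipolar and trifocal embeddings of exact correspondences of general coplanar points have nullspaces of dimension 3 and 6, which determine the underlying homographies up to scale. We give a shorter, elementary proof. Setting one row of a matrix, or one slice of a tensor, to zero makes the homography visible in the remaining entries. This yields the dimension, the uniqueness and a recovery procedure together, with no topology and no separate treatment of singular candidates. We also identify both nullspaces under explicit conditions that six general points satisfy. Finally, we give a short proof of the same paper's global optimality guarantee for group-DPCP with noiseless inliers, under a weaker inequality and without general position of the outliers.

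## 1. Introduction

Two perspective images of a plane that avoids the camera centers are related by an invertible $3\times3$ matrix, called a homography. For such a scene the linear equations for the fundamental matrix, or for the trifocal tensor in three views, have many independent solutions. Ding et al. [1] put this classical degeneracy [2] to use. Their main theorem [1, Propositions 1 and 2] says that the solution spaces, of dimension 3 and 6, determine the homographies. One can therefore estimate homographies with a robust subspace method such as Dual Principal Component Pursuit (DPCP) [3, 4].

The only earlier proof of this uniqueness that we know is the one in [1]. For two views it first considers an invertible candidate $H'$, shows that $H'x$ and $Hx$ are parallel for every $x$, and deduces that the matrices are proportional. Singular candidates are then excluded by Zariski density. The three-view case is referred to the two-view case, leaving implicit how the space of tensors determines the two spaces of fundamental matrices. That six general correspondences cut out exactly these spaces is stated without proof.

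In this paper we replace the uniqueness arguments by one observation: *an element of the solution space with a zero row or a zero slice displays the homography, or two of its rows, in its other entries.* Two such elements suffice for two views (§2.1), and one per homography suffices for three views (§2.2). The parametrizations of the two spaces and the two-view nullspace computation are standard [1, 2]. That the slices of a trifocal tensor are homography matrices is due to Shashua and Werman [5]. Our contribution is the use of vanishing rows and slices to obtain uniqueness, together with a direct computation of the three-view nullspace. In §3 we prove a strengthening of the remaining theoretical result of [1], its Proposition 3 on global optimality. No outside result beyond elementary linear algebra and calculus is used.

## 2. Geometry: reading homographies off the nullspace

Throughout, $H$ and $G$ are arbitrary invertible real $3\times3$ matrices, with rows $h^1,h^2,h^3$ and $g^1,g^2,g^3$. Image points are nonzero vectors of $\mathbb R^3$, and $\sim$ is equality up to a nonzero factor. We write $e_1,e_2,e_3$ for the standard basis and $[v]_\times$ for the matrix of $y\mapsto v\times y$. A set of points *lies on no conic* if no nonzero quadratic form vanishes on all of it.

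### 2.1. Two-view geometry

**Epipolar embeddings.** A correspondence $x\leftrightarrow x'$ imposes the linear equation $x'^\top Fx=0$ on a $3\times3$ matrix $F$. Its coefficient vector is the epipolar embedding. The *epipolar nullspace* of a set of correspondences is the space of common solutions. A fundamental matrix is a $3\times 3$ matrix of rank 2, and it is *compatible* with $H$ if $(Hx)^\top Fx=0$ for all $x$.

**Recovery from a vanishing row.** For any $3\times3$ matrix $A$, put
$$\mathscr F_A=\{[v]_\times A: v\in\mathbb R^3\}.$$
This vector space is unchanged when $A$ is multiplied by a nonzero scalar.

**Proposition 1.** *The space $\mathscr F_H$ has dimension 3, and its nonzero elements are fundamental matrices compatible with $H$. If $H'\ne0$ is any matrix, possibly singular, with $\mathscr F_{H'}\subseteq\mathscr F_H$, then $H'\sim H$ and hence $\mathscr F_{H'}=\mathscr F_H$.*

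*Proof.* For $v\neq0$ the matrix
$$[v]_\times H=\begin{bmatrix}v_2h^3-v_3h^2\\ v_3h^1-v_1h^3\\ v_1h^2-v_2h^1\end{bmatrix}\tag{1}$$
has the same rank as $[v]_\times$, namely 2, and $(Hx)^\top(v\times Hx)=0$. This proves the first sentence.

The rows of $H$ are independent, so row $i$ of (1) vanishes only if $v$ is a multiple of $e_i$. Row $i$ of $[e_i]_\times H'\in\mathscr F_H$ does vanish, so $[e_i]_\times H'=\lambda_i[e_i]_\times H$ for a scalar $\lambda_i$. That is, $H'$ and $\lambda_iH$ agree outside row $i$. The cases $i=1$ and $i=3$ share row 2, so $\lambda_1=\lambda_3$ and $H'=\lambda_1H$. □

The proof also computes $H$ from any basis of $\mathscr F_H$. Solve one homogeneous $3\times3$ system for a nonzero element with vanishing third row, and another for a nonzero element with vanishing first row. By (1) the results are
$$\alpha\begin{bmatrix}-h^2\\h^1\\0\end{bmatrix}\qquad\text{and}\qquad\beta\begin{bmatrix}0\\-h^3\\h^2\end{bmatrix},\qquad \alpha\beta\ne0.$$
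Rescale the second so that the two copies of $h^2$ match, and read off the three rows of $\alpha H$.

The link with finitely many correspondences is classical [2]. We include it for completeness.

**Proposition 2.** *If the points $x$ of a set lie on no conic, the epipolar nullspace of the correspondences $x\leftrightarrow Hx$ is $\mathscr F_H$.*

*Proof.* The quadratic form $(Hx)^\top Fx$ vanishes on the set if and only if it vanishes identically. Substituting $y=Hx$, this says that $FH^{-1}$ is skew-symmetric, that is, of the form $[v]_\times$. □

### 2.2. Three-view geometry

**Trifocal embeddings.** We regard a tensor $(T_1,T_2,T_3)$ of $3\times3$ matrices as the matrix-valued linear map $T(x)=\sum_i x_iT_i$. A correspondence $x\leftrightarrow x'\leftrightarrow x''$ imposes $[x']_\times T(x)[x'']_\times=0$, or equivalently
$$\ell^\top T(x)\,m=0\qquad\text{for all }\ell\perp x',\ m\perp x''.\tag{2}$$
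These amount to four independent linear equations on $T$, whose coefficient vectors are the trifocal embeddings. The *trifocal nullspace* of a set of correspondences is the space of common solutions.

The trifocal tensor of the cameras $[I\ 0]$, $[H\ v]$, $[G\ w]$ is
$$T(x)=Hx\,w^\top-v\,(Gx)^\top.\tag{3}$$
As in [1], the term includes the degenerate cases $v=0$ and $w=0$.

**Recovery from a vanishing slice.** Let $\mathscr T_{H,G}$ be the vector space of tensors (3), with $v,w$ ranging over $\mathbb R^3$. Define $\mathscr T_{H',G'}$ by the same formula for arbitrary matrices $H',G'$. The space is unchanged when either matrix is multiplied by a nonzero scalar. By *slice $k$* of $T$ we mean the matrix of the linear map $x\mapsto T(x)e_k$.

**Proposition 3.** *The space $\mathscr T_{H,G}$ has dimension 6, and its elements satisfy (2) for every correspondence $x\leftrightarrow Hx\leftrightarrow Gx$. If $H',G'$ are any nonzero matrices, possibly singular, with $\mathscr T_{H',G'}\subseteq\mathscr T_{H,G}$, then $H'\sim H$ and $G'\sim G$, and hence the two spaces coincide.*

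*Proof.* The first term of (3) is annihilated by $\ell\perp Hx$ and the second by $m\perp Gx$, which gives (2). Slice $k$ of (3) is
$$w_kH-v\,g^k.\tag{4}$$
Since $H$ has rank 3, $vg^k$ has rank at most 1 and $g^k\neq0$, this slice vanishes only if $w_k=0$ and $v=0$. In particular $T=0$ only for $v=w=0$, so the dimension is 6.

The tensor $x\mapsto H'x\,e_1^\top$ lies in $\mathscr T_{H',G'}$, so it has the form (3). Its slices are $H',0,0$. Hence $v=0$ and $H'=w_1H$. Transposing $T(x)$ carries $\mathscr T_{H,G}$ onto $\mathscr T_{G,H}$, and likewise for $H',G'$, so the same argument gives $G'\sim G$. □

To compute $H$ from any basis of $\mathscr T_{H,G}$, solve the linear system for a nonzero element whose second and third slices vanish. By (4), its first slice is a nonzero multiple of $H$. The transposed basis yields $G$.

It remains to show that finitely many correspondences admit no further solutions.

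**Proposition 4.** *Suppose that the points $x$ of a set lie on no conic, and that three of them form a triangle whose side lines contain no other point of the set. Then the trifocal nullspace of the correspondences $x\leftrightarrow Hx\leftrightarrow Gx$ is $\mathscr T_{H,G}$.*

*Proof.* One inclusion is part of Proposition 3. For the other, let $T$ lie in the nullspace, and let $A$ have the vertices of the triangle as columns. Use the columns of $A$, $HA$ and $GA$ as bases in the three views. This replaces $T(x)$ by $(HA)^{-1}T(Ax)(GA)^{-\top}$ and preserves the form of (2) and (3). We may thus assume that $H=G=I$, that the vertices are $e_1,e_2,e_3$, and that the other points have no zero coordinate.

Condition (2) at $e_i$ says that $x_i$ does not occur in the entry $T(x)_{jk}$ when $j,k\ne i$. Therefore
$$T(x)_{jk}=a_{jk}x_j-b_{jk}x_k\quad(j\ne k),\qquad T(x)_{ii}=\gamma_ix_i$$
for some scalars $a_{jk},b_{jk},\gamma_i$. For any ordering $(i,j,k)$ of $1,2,3$, the vectors $\ell=x_ie_j-x_je_i$ and $m=x_ie_k-x_ke_i$ are orthogonal to $x$, and
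$$\begin{aligned}\ell^\top T(x)m&=x_i^2\,T(x)_{jk}-x_ix_k\,T(x)_{ji}-x_ix_j\,T(x)_{ik}+x_jx_k\,T(x)_{ii}\\&=x_i\big[(a_{jk}-a_{ik})x_ix_j+(b_{ji}-b_{jk})x_ix_k+(\gamma_i-a_{ji}+b_{ik})x_jx_k\big].\end{aligned}$$
The quadratic form in brackets vanishes at the vertices because it has no square terms. It vanishes at the other points by (2), since $x_i\neq0$ there. The points lie on no conic, so its three coefficients are zero.

Thus $a_{jk}=:w_k$ depends only on $k$, and $b_{jk}=:v_j$ depends only on $j$, while $\gamma_i=w_i-v_i$. This says that $T(x)=xw^\top-vx^\top$. □

Six general points lie on no conic and have no collinear triple, so Propositions 2 and 4 apply to them. Together, Propositions 1–4 give the main theorem of [1]: the $9\times6$ matrix of epipolar embeddings and the $27\times24$ matrix of trifocal embeddings have left nullspaces of dimension 3 and 6, which determine the homographies computably and uniquely up to scale. Further exact correspondences from the plane leave both nullspaces unchanged.

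The triangle hypothesis cannot simply be deleted. The six points $e_i$ and $e_i-e_j$, $i<j$, lie on no conic. Yet for $H=G=I$ the tensor $T(x)=\operatorname{diag}(x_1,x_2,x_3)$ satisfies (2) at each of them and is not in $\mathscr T_{I,I}$.

## 3. Optimization: the group-DPCP guarantee

This section is independent of §2. Let $\mathcal S\subset\mathbb R^D$ be a subspace of dimension $d$, with $0<d<D$. Let $X_1,\dots,X_N\in\mathbb R^{D\times K}$ be inlier groups, whose columns lie in $\mathcal S$, and let $O_1,\dots,O_M\in\mathbb R^{D\times K}$ be arbitrary outlier groups. Call $B\in\mathbb R^{D\times c}$ *feasible* if $B^\top B=I_c$. The group-DPCP problem of [1] is
$$\min_{B\text{ feasible}}\ f_X(B)+f_O(B),\qquad f_X(B)=\sum_{i=1}^N\|X_i^\top B\|_F,\quad f_O(B)=\sum_{j=1}^M\|O_j^\top B\|_F.\tag{5}$$

### 3.1. Global optimality of (5)

Put $Z(B)=\sum_jO_j\operatorname{Sign}(O_j^\top B)$, where $\operatorname{Sign}(A)=A/\|A\|_F$ for $A\neq0$ and $\operatorname{Sign}(0)=0$. With $B$ ranging over feasible matrices, define
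$$p=\min_{b\in\mathcal S,\ \|b\|_2=1}\sum_i\|X_i^\top b\|_2,\qquad r=\sup_B\|(I-BB^\top)Z(B)\|_F,\qquad \Delta=\max_Bf_O(B)-\min_Bf_O(B).$$
In the notation of [1] these are $N\pi_X$, $M\rho_O$ and $M\delta_O$.

**Proposition 5.** *Let $1\le c\le D-d$ and suppose that $r^2+\Delta^2<p^2$. Then the columns of every global minimizer of (5) lie in $\mathcal S^\perp$. For $c=D-d$ they form an orthonormal basis of $\mathcal S^\perp$.*

Proposition 3 of [1] assumes that the outliers are in general position, and requires the same inequality with $r$ replaced by
$$\sqrt c\,\Big(r+\min\{M,d/K\}\max_j\|O_j\|_F\Big)\ \ge\ r.$$
It therefore follows from Proposition 5.

The plan of combining a first-order bound on the angle to $\mathcal S^\perp$ with a comparison of objective values comes from the case $c=K=1$, treated by Zhu et al. [4]. Descent toward the true subspace is also used by Maunu et al. [6], and another global analysis in higher codimension appears in [7]. Below we choose a direction that shrinks all inlier residuals by the same factor. We also evaluate the outlier subgradient at the perturbed point, which removes the need to count outliers with zero residual.

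*Proof.* Let $B$ be a global minimizer, $P$ the orthogonal projector onto $\mathcal S$, and $\sigma=\|PB\|_F$. Suppose that $\sigma>0$.

Let $b_1,\dots,b_c$ be the columns of $PB$. Since $X_i^\top=X_i^\top P$, the triangle inequality in $\mathbb R^c$ gives
$$f_X(B)=\sum_i\Big\|\big(\|X_i^\top b_k\|_2\big)_{k}\Big\|_2\ \ge\ \Big\|\Big(\sum_i\|X_i^\top b_k\|_2\Big)_{k}\Big\|_2\ \ge\ p\sigma.$$
Comparing $B$ with a feasible matrix whose columns lie in $\mathcal S^\perp$, where $f_X$ vanishes, we get
$$p\sigma\le f_X(B)\le\Delta.\tag{6}$$
In particular $\sigma<1$.

The eigenvalues $\mu_k\geq0$ of $B^\top PB$ sum to $\sigma^2$, so $C=B^\top(I-P)B$ is invertible. Set $W=B-(I-P)BC^{-1}$. Direct multiplication gives $PW=PB$, $B^\top W=0$ and $W^\top W=C^{-1}-I$. Hence
$$\|W\|_F^2=\sum_k\frac{\mu_k}{1-\mu_k}\le\frac{\sigma^2}{1-\sigma^2}.\tag{7}$$
For small $t>0$, the matrix
$$B_t=(B-tW)(I+t^2W^\top W)^{-1/2}=B-tW+O(t^2)$$
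is feasible, and $PW=PB$ gives $f_X(B_t)=(1-t)f_X(B)+O(t^2)$.

The matrices $Z_t=Z(B_t)$ are bounded. In the Frobenius inner product they satisfy $\langle Z_t,B_t\rangle=f_O(B_t)$ and, by Cauchy–Schwarz, $\langle Z_t,B\rangle\le f_O(B)$. Minimality of $B$ now yields
$$t f_X(B)+O(t^2)\ \le\ f_O(B_t)-f_O(B)\ \le\ \langle Z_t,B_t-B\rangle=-t\langle Z_t,W\rangle+O(t^2).$$
Because $B_t^\top W=O(t)$, we have
$$|\langle Z_t,W\rangle|\le|\langle(I-B_tB_t^\top)Z_t,W\rangle|+O(t)\le r\|W\|_F+O(t).$$
Dividing the first of these two inequalities by $t$ and letting $t\downarrow0$ gives $f_X(B)\le r\|W\|_F$. With (6) and (7) this implies $p^2(1-\sigma^2)\le r^2$. Adding $p^2\sigma^2\le\Delta^2$ from (6) gives $p^2\le r^2+\Delta^2$, a contradiction. Hence $PB=0$. □

## 4. Discussion

The uniqueness of the homographies rests on formulas (1) and (4). In each, one vanishing row or slice restricts the parameters enough that the homography can be read off. Singular candidates need no extra argument, and the three-view proof does not depend on the two-view proof. The three-view conclusion also holds under mere inclusion of the spaces, a form that [1] states only for two views.

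All results here concern exact inliers. We make no claim about the behavior of the recovery procedures under noise, where a least-squares fit such as that of [1] remains the natural choice. Nor do we determine when embeddings of real correspondences satisfy the inequality of Proposition 5.
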